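\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf 1}

\title{Exact H\"older exponents of the solution map to a planar boundary control problem with overlapping mixed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Son and Dao proved stability with H\"older exponent $1/2$ for a semilinear elliptic boundary control problem in the plane with finitely many mixed constraints. We find the exact exponents when, at the reference point, two constraints are active on a set $D$, none on a set $I$, and one elsewhere. Here $D$ and $I$ are nonempty finite unions of arcs with disjoint closures. We also assume strict complementarity, a linear margin condition and nondegeneracy on $D$. For every such problem, the best exponent for the optimal state at an interior point $x$ is $1-\omega(x)/2$, where $\omega$ is the potential of the condenser $(D,I)$. Along a fixed direction of perturbation, the best exponent not exceeding $1$ for the optimal control in $L^p$, $2\le p\le\infty$, is $1/(2-\rho)$. Here $\rho$ is the level of $\omega$ up to which an associated Cauchy problem can be solved. Every value in $[1/2,1]$ occurs in every such problem. Best exponents are understood as suprema.

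\medskip
\noindent{\bf Key words.} Solution stability $\cdot$ Sharp H\"older exponent $\cdot$ Boundary control $\cdot$ Mixed control-state constraints $\cdot$ Harmonic measure.

\medskip
\noindent{\bf AMS Subject Classifications.} 49K40 $\cdot$ 49K20 $\cdot$ 90C31 $\cdot$ 31A15

\section{Introduction}

This paper concerns a family of control problems on a bounded planar domain $\Omega$ with $C^{1,1}$ boundary $\Gamma$. Fix $r\in(2,4)$ and $m\ge2$. Given $\lambda\in L^\infty(\Gamma)$, we seek $z=(y,u)\in W^{1,r}(\Omega)\times L^2(\Gamma)$ minimizing
\begin{equation}\label{cost}
J(z,\lambda)=\int_\Omega L(x,y)\,dx+\int_\Gamma\Big(\ell(x,y,\lambda)+\alpha(\lambda)u+\frac12\beta(\lambda)u^2\Big)ds
\end{equation}
under the conditions
\begin{align}
&Ay+h(x,y)=0\ \text{ in }\Omega,\qquad \partial_\nu y=u+\lambda\ \text{ on }\Gamma,\label{state}\\
&G_k(z,\lambda):=g_k(\cdot,y,\lambda)+u\le0\ \text{ a.e. on }\Gamma,\qquad k=1,\dots,m.\label{constr}
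\end{align}
Here $Ay=-\dv(a\nabla y)+a_0y$, and $\partial_\nu$ is the conormal derivative. The matrix $a$ is symmetric, Lipschitz and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$, $a_0\not\equiv0$. This is the problem of Son and Dao \cite{SD}. (Their first display puts $h$ in the boundary condition. We follow their hypotheses, weak formulation and proofs, which put it in $\Omega$.)

We write $\mathcal F(\lambda)$ for the feasible set, and fix a parameter $\bar\lambda$ and a point $\bar z=(\bar y,\bar u)\in\mathcal F(\bar\lambda)$. Let $\mathcal S_R(\lambda)$ be the set of minimizers of $J(\cdot,\lambda)$ over $\mathcal F_R(\lambda)=\{z\in\mathcal F(\lambda):\|z-\bar z\|<R\}$. We ask exactly how fast the points $z_\lambda=(y_\lambda,u_\lambda)\in\mathcal S_R(\lambda)$ approach $\bar z$ as $\lambda\to\bar\lambda$.

Lipschitz estimates are known for elliptic problems with control bounds \cite{MT} and with state constraints \cite{Gr}. They are also known for linear-quadratic problems with a control and a mixed constraint whose active sets are separated \cite{AGMR}; see \cite{Kh} for a recent parabolic result. H\"older estimates for mixed constraints were obtained in \cite{NAK,KTWY}. Building on \cite{KTWY}, Son and Dao showed under a second-order condition that
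\begin{equation}\label{half}
\|y_\lambda-\bar y\|_{W^{1,r}(\Omega)}+\|u_\lambda-\bar u\|_{L^2(\Gamma)}\le C\|\lambda-\bar\lambda\|_{L^\infty(\Gamma)}^{1/2}.
\end{equation}
This estimate allows several constraints to be active at the same point. Their $L^\infty$ version of it needs a further assumption, (H5), which forbids this. Rates $1$ and $1/2$ are both familiar in parametric optimization \cite[Chapter 4]{BS}. None of the works on control just cited determines the true rate when the active sets overlap.

We determine it when two constraints are active on a set $D$, none on a set $I$, and one elsewhere, under assumptions (O1)--(O4) below. Let $\omega$ equal $0$ on $D$ and $1$ on $I$, be harmonic for the conformal structure given by $a$, and have zero flux on the rest of $\Gamma$. We prove two results.
\begin{itemize}
\item For the value $y_\lambda(x)$ at $x\in\Omega$, the exponent $1/2$ can be raised to any number below $1-\omega(x)/2$ and to no number above it. Thus the best exponent is itself a harmonic function.
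\item Along a ray $\bar\lambda+t\mu$, the best exponent for the control is $1/(2-\rho)$. The number $\rho$ measures how far a function on $D$, depending linearly on $\mu$, continues as a solution of the linearized equation.
\end{itemize}
The lower bounds hold for every problem satisfying the assumptions, convex or not. We do not decide in general whether the estimates hold at the critical exponents themselves.

Several ideas in the proof are borrowed. The link between rates of approximation and continuation up to a level line is the principle of Bernstein and Walsh \cite{Wa}. Optimal power laws for analytic continuation are studied by duality in \cite{GH}. R\"uland and Salo \cite{RS} deduce Runge approximation at polynomial cost, with an unspecified power, from propagation of smallness; we use the same duality. The similarity principle is due to Bers and Vekua \cite{Ve}. It is combined with division by a positive solution in \cite{KSW}, and applied to Robin problems in \cite{BBL}. Our contribution is a two-sided reduction of the nonlinear control problem to a linear approximation problem, and the exact exponents that follow from it.

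Section 2 contains the assumptions, the two theorems and examples. The proofs are given in Section 3.

\section{Assumptions and the main results}

The norm of $L^p(\Gamma)$ is written $\|\cdot\|_p$, and $|E|$ is the length of $E\subset\Gamma$. Functions on a subset of $\Gamma$ are extended by zero. Square brackets mean evaluation at the reference point, so that $h_y[\cdot]=h_y(\cdot,\bar y)$. We put
\[
\bar G_k=G_k(\bar z,\bar\lambda),\qquad \Gamma_k=\{x\in\Gamma:\bar G_k(x)=0\},\qquad c_k=g_{ky}[\cdot],\qquad b_k=g_{k\lambda}[\cdot].
\]
The first four assumptions are those of \cite{SD}.

\begin{enumerate}
\item[(H1)] $L$ and $h$ are measurable in $x$ and $C^2$ in $y$. On bounded sets of $y$, these functions and their $y$-derivatives up to order two are bounded and Lipschitz in $y$, uniformly in $x$.
\item[(H2)] $\ell,g_1,\dots,g_m$ have the same properties with respect to $(y,\lambda)$.
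\item[(H3)] $\alpha,\beta\in C^2(\mathbb R)$, and $\beta(\bar\lambda)\ge\gamma$ a.e. for a constant $\gamma>0$.
\item[(H4)] $h(\cdot,0)=0$, $h_y\ge0$, and $c_k\ge0$ for all $k$.
\end{enumerate}

\begin{definition}
A Lagrange multiplier at $z\in\mathcal F(\lambda)$ is a tuple $(\vartheta,e_1,\dots,e_m)\in W^{1,r}(\Omega)\times L^2(\Gamma)^m$ such that
\begin{gather}
A\vartheta+h_y(\cdot,y)\vartheta=-L_y(\cdot,y),\qquad
\partial_\nu\vartheta=-\ell_y(\cdot,y,\lambda)-\sum_kg_{ky}(\cdot,y,\lambda)e_k,\label{adj}\\
\sum_ke_k=\vartheta-\alpha(\lambda)-\beta(\lambda)u,\qquad e_k\ge0,\qquad e_kG_k(z,\lambda)=0\quad\text{on }\Gamma.\label{kkt}
\end{gather}
\end{definition}

We suppose throughout that $\bar z$ has a multiplier, and reserve the symbols $\vartheta,e_k$ for it. In place of (H5) of \cite{SD} we assume an overlap.

\begin{enumerate}
\item[(O1)] There are nonempty relatively open sets $D,I\subset\Gamma$, with finitely many components and $\overline D\cap\overline I=\emptyset$, such that the number of indices $k$ with $\bar G_k(x)=0$ is a.e. equal to $2$ on $D$, to $0$ on $I$, and to $1$ elsewhere.
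\end{enumerate}

Renumbering the constraints measurably in $x$ changes neither the problem nor (H1)--(H4). So we may assume that, up to null sets, $\Gamma_1=\Gamma\setminus I$, $\Gamma_2=D$, and $\Gamma_k=\emptyset$ for $k\ge3$.

\begin{enumerate}
\item[(O2)] The essential infimum of $e_2$ on $D$ is positive. So is that of $e_1$ outside each neighbourhood of $\overline I$.
\item[(O3)] There is $C$ such that $|\{0<|\bar G_k|\le t\}|\le Ct$ for all $t>0$ and all $k$.
\item[(O4)] $|c_2-c_1|$ and $|b_2-b_1|$ have positive essential infima on $D$.
\end{enumerate}

Condition (O2) is strict complementarity, and (O3) is a linear margin condition. Condition (O4) says that the two overlapping constraints respond differently to the state and to the parameter. No second-order assumption is needed, because the critical cone turns out to be $\{0\}$. Lemma \ref{compare} shows this, and shows that for every small $R>0$ the set $\mathcal S_R(\lambda)$ is nonempty when $\lambda$ is near $\bar\lambda$. We fix such an $R$.

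\begin{definition}
The potential $\omega$ of the condenser $(D,I)$ is the minimizer of
\[
\int_\Omega(\det a)^{-1/2}\,a\nabla\omega\cdot\nabla\omega\,dx
\]
among functions in $H^1(\Omega)$ with trace $0$ on $D$ and $1$ on $I$.
\end{definition}

The function $\omega$ is continuous on $\overline\Omega$, and $0<\omega<1$ in $\Omega$.

\begin{theorem}\label{thmA}
Assume {\rm(H1)--(H4)} and {\rm(O1)--(O4)}, and let $x\in\Omega$.
\begin{enumerate}
\item[\rm(i)] If $\kappa<1-\omega(x)/2$, there is $C$ such that
\[
|y_\lambda(x)-\bar y(x)|\le C\|\lambda-\bar\lambda\|_\infty^\kappa
\]
for all $\lambda\ne\bar\lambda$ near $\bar\lambda$ and all $z_\lambda\in\mathcal S_R(\lambda)$.
\item[\rm(ii)] If $\kappa>1-\omega(x)/2$, there are $\lambda_n\ne\bar\lambda$ tending to $\bar\lambda$ in $L^\infty(\Gamma)$ such that, for every choice of $z_{\lambda_n}\in\mathcal S_R(\lambda_n)$,
\[
|y_{\lambda_n}(x)-\bar y(x)|\big/\|\lambda_n-\bar\lambda\|_\infty^\kappa\longrightarrow\infty.
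\]
\end{enumerate}
\end{theorem}

For the second theorem we need the coercive symmetric form
\[
B(w,\varphi)=\int_\Omega\big(a\nabla w\cdot\nabla\varphi+(a_0+h_y[\cdot])w\varphi\big)dx+\int_\Gamma c_1w\varphi\,ds
\]
on $H^1(\Omega)$. Its solution operator $S$ is defined by $B(Sf,\varphi)=\int_\Gamma f\varphi\,ds$. For $\mu\in L^\infty(\Gamma)$ we set
\begin{equation}\label{T}
T\mu=\frac{b_1-b_2}{c_2-c_1}\,\mu-S\big((1-b_1)\mu\big)\quad\text{on }D.
\end{equation}

\begin{definition}\label{defrho}
Let $O\subset\overline\Omega$ be relatively open. A \emph{$B$-solution in $O$} is a function $\Phi\in C(O)$, of class $H^1$ near each point of $O$, such that $B(\Phi,\varphi)=0$ for all $\varphi\in H^1(\Omega)$ with compact support in $O$. For $\phi\in L^1(D)$, let $\rho(\phi)$ be the supremum of those $\rho\in(0,1)$ for which some $B$-solution in $\{\omega<\rho\}$ equals $\phi$ a.e. on $D$. If there is no such $\rho$, put $\rho(\phi)=0$.
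\end{definition}

A $B$-solution satisfies $\partial_\nu\Phi+c_1\Phi=0$ on $O\cap\Gamma$. Prescribing its values on $D$ is therefore a Cauchy problem.

\begin{theorem}\label{thmB}
Assume {\rm(H1)--(H4)} and {\rm(O1)--(O4)}. Let $\mu\in L^\infty(\Gamma)$ and $2\le p\le\infty$. For each small $t>0$ choose any $(y_t,u_t)\in\mathcal S_R(\bar\lambda+t\mu)$. Then
\begin{equation}\label{direction}
\sup\big\{\kappa\le1:\ \|u_t-\bar u\|_p=O(t^\kappa)\text{ as }t\downarrow0\big\}=\frac1{2-\rho(T\mu)}.
\end{equation}
As $\mu$ varies, the right-hand side takes every value in $[1/2,1]$.
\end{theorem}

\begin{remark}
In particular, the exponent in \eqref{half} cannot be raised for any problem satisfying our assumptions, even along a single suitable ray. On the other hand, \eqref{half} and Lemma \ref{sup} give $\|u_\lambda-\bar u\|_\infty=O(\|\lambda-\bar\lambda\|_\infty^\kappa)$ for every $\kappa<1/2$, although (H5) fails.
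\end{remark}

\begin{example}\label{ex1}
Every choice of $\Omega$, $A$ and sets $D,I$ as in (O1) is realized by a strictly convex linear-quadratic problem. Take $m=2$, $\bar\lambda=0$, $L=h=\alpha=0$, $\beta=1$, and
\[
g_1=\lambda-\dist(x,\Gamma\setminus I),\qquad g_2=y-\dist(x,D).
\]
Let $e\in C^\infty(\mathbb R^2)$ be nonnegative with zero set $\overline I$. Let $\vartheta\in C^1(\overline\Omega)$ solve $A\vartheta=0$ with $\vartheta=e$ on $\Gamma$. Put
\[
e_2=\tfrac12e\one_D,\qquad e_1=e-e_2,\qquad \ell=-(\partial_\nu\vartheta+e_2)y.
\]
Then $(\vartheta,e_1,e_2)$ is a multiplier at $\bar z=0$, and all the assumptions hold. Since $c_1=b_2=0$ and $c_2=b_1=1$, we have $T\mu=\mu|_D$. A finite-dimensional problem of this type would have a Lipschitz solution map \cite{Ro}.
\end{example}

\begin{example}
In Example \ref{ex1} take $\Omega=\{0<\log|x|<M\}$ and $A=-\Delta+|x|^{-2}$. Let $D$ be the inner circle and $I$ the outer one, so that $\omega=M^{-1}\log|x|$. Let $\hat\mu_n$ be the Fourier coefficients of $\mu|_D$. A $B$-solution equal to $\mu$ on $D$ has Fourier coefficients $\hat\mu_n\cosh(\sqrt{n^2+1}\,\log|x|)$. Hence $\rho(T\mu)=\min\{1,\delta/M\}$, where
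\[
\delta=\liminf_{|n|\to\infty}|n|^{-1}\log(1/|\hat\mu_n|)
\]
is the half-width of the strip of analyticity of $\mu|_D$. The exponents in the two theorems are
\[
1-\frac{\log|x|}{2M}\qquad\text{and}\qquad\frac{M}{2M-\min\{\delta,M\}}.
\]
So a direction that is $C^\infty$ but not analytic on $D$ has exponent exactly $1/2$.
\end{example}

\section{Proof of the main results}

Lemmas \ref{two}--\ref{extremal} concern the linear operator $S$. Lemmas \ref{feasible}--\ref{sup} connect it with the control problem. Constants $C$ may depend on auxiliary exponents and points that have been fixed.

We first recall some linear theory. For every $r\in(2,4)$, with conjugate exponent $r'$, the form $B$ induces an isomorphism $W^{1,r}(\Omega)\to W^{1,r'}(\Omega)^*$. This is the standard regularity of the Neumann problem, also used in \cite[Lemma 3.1]{SD}; the boundary term is a compact perturbation that preserves coercivity. Embedding, trace and transposition give the following facts.
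\begin{itemize}
\item $S:L^p(\Gamma)\to C(\overline\Omega)$ is compact for every $p>1$, and $S:L^1(\Gamma)\to L^2(\Gamma)$ is bounded. Moreover, $S$ is symmetric and preserves nonnegativity.
\item For $\zeta\in\Omega$ there is a Green function $N_\zeta\in W^{1,r'}(\Omega)$ with $B(\varphi,N_\zeta)=\varphi(\zeta)$ for all $\varphi\in W^{1,r}(\Omega)$. It is a $B$-solution in $\overline\Omega\setminus\{\zeta\}$, and $Sf(\zeta)=\int_\Gamma N_\zeta f\,ds$. In particular, $|Sf(\zeta)|\le C\|f\|_1$.
\end{itemize}
The same holds for the Neumann operator $S_0$, obtained by replacing $c_1$ with $0$.

By (O4), the restriction of $T$ to $L^\infty(D)$ is an invertible operator plus a compact one. Hence
\begin{equation}\label{Y}
Y:=T\big(L^\infty(D)\big)\ \text{ is closed and of finite codimension in }L^\infty(D).
\end{equation}

We shall need to exchange the roles of $D$ and $I$. Let $(P,Q,\omega_P)$ denote either $(D,I,\omega)$ or $(I,D,1-\omega)$. Define $\rho_P$ as in Definition \ref{defrho}, with $P,\omega_P$ in place of $D,\omega$. For $0<\eta<1/2$, the set
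\[
Q_\eta=\{x\in\Gamma:\omega_P(x)\ge1-\eta\}
\]
is a closed neighbourhood of $\overline Q$ in $\Gamma$, disjoint from $\overline P$. When $Q=I$ we call it $I_\eta$.

\begin{lemma}\label{two}
{\rm(i)} A $B$-solution in a connected set $O$ that vanishes on an arc of $O\cap P$ vanishes identically.

{\rm(ii)} Let $0<\eta<1/2$. There is $C$ such that, for all $f\in L^2(Q_\eta)$, $s\in(0,1]$ and $x\in\overline\Omega$,
\begin{equation}\label{twoc}
|Sf(x)|\le Cs^{-\omega_P(x)-2\eta}\big(\|Sf\|_{L^1(P)}+s\|f\|_2\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: removing the lower-order terms and the boundary.}
Take a Lipschitz function $f_0\ge0$, $f_0\not\equiv0$, supported in $Q$, and put $\psi=Sf_0\in W^{1,r}(\Omega)$. Let $\psi_0$ solve the same problem with $c_1$ replaced by the constant $\|c_1\|_\infty$. Then $\psi\ge\psi_0\ge0$, and $\psi_0\in W^{2,p}(\Omega)$ for all $p<\infty$ \cite[Section 2.4]{Gv}. The strong maximum principle and Hopf's lemma give $\psi_0>0$ on $\overline\Omega$. Hence $\min\psi>0$.

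Let $w$ be a $B$-solution in $O$, and put $W=w/\psi$. For Lipschitz $\varphi$ with compact support in $O\setminus\overline Q$,
\[
\int_\Omega\psi^2a\nabla W\cdot\nabla\varphi\,dx=B(w,\psi\varphi)-B(\psi,w\varphi)=0.
\]
There is a bi-Lipschitz change of variables that maps $\Omega$ onto a domain bounded by circles and turns $(\det a)^{-1/2}a$ into the identity. To obtain it, take isothermal coordinates, which form a $C^{1,1/2}$ diffeomorphism near $\overline\Omega$ \cite{AIM}. Then apply Koebe's theorem and the Kellogg--Warschawski theorem \cite{Po}.

Let $X$ be the Schottky double of the new domain, a compact Riemann surface. We regard $\overline\Omega$ as one half of $X$ and extend all functions evenly. In conformal charts on the double of $O\setminus\overline Q$ we then have
\begin{equation}\label{cond}
\dv(\sigma\nabla W)=0,\qquad \sigma=\psi^2\sqrt{\det a}\in W^{1,r}(X),\qquad\min\sigma>0.
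\end{equation}
The function $\omega_P$ is harmonic on $X\setminus(\overline P\cup\overline Q)$. It is continuous on $X$, since all points of an arc are regular for the Dirichlet problem.

\emph{Step 2: factorization.}
Consider a coordinate disc near whose closure \eqref{cond} holds. There $W\in C^1$ by Schauder theory, and then $W\in W^{2,r}$ because $\Delta W=-\nabla\log\sigma\cdot\nabla W$. Let $W^*$ be the stream function, with $\nabla W^*=\sigma(-\partial_2W,\partial_1W)$, that vanishes at the centre. Put
\[
F=\partial W,\qquad \widetilde F=\sigma W+iW^*.
\]
Then $\bar\partial F=\frac14\Delta W$ and $\bar\partial\widetilde F=W\bar\partial\sigma$. Thus $|\bar\partial F|\le|\nabla\log\sigma|\,|F|$, and likewise for $\widetilde F$.

Let $\xi$ be the Cauchy transform over the disc of $\bar\partial F/F$, the quotient being $0$ where $F=0$. Since $r>2$, $\xi$ is bounded independently of $W$, and $H=F\exp(-\xi)$ is holomorphic. Treating $\widetilde F$ in the same way, we get holomorphic $H,\widetilde H$ with
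\begin{equation}\label{sim}
C^{-1}|H|\le|F|\le C|H|,\qquad C^{-1}|\widetilde H|\le|\widetilde F|\le C|\widetilde H|,
\end{equation}
where $C$ does not depend on $W$.

For a disc centred on $P$, choose the chart so that the reflection of $X$ is complex conjugation and the real diameter lies in $P$. As $W$ is even, $W^*=0$ on this diameter, so $\widetilde F=\sigma W$ there. If $W$ vanishes on the diameter, then $\widetilde H=0$, and $W=0$ in the disc. The first part of \eqref{sim} then spreads the identity $\nabla W=0$ through the connected set $O\cap\Omega$. This proves (i).

\emph{Step 3: a subharmonic limit.}
Suppose (ii) is false. Then there are $f_n,s_n,x_n$ with
\begin{equation}\label{contra}
\|Sf_n\|_{L^1(P)}+s_n\|f_n\|_2=1,\qquad |Sf_n(x_n)|\ge n\,s_n^{-\omega_P(x_n)-2\eta}.
\end{equation}
The functions $W_n=Sf_n/\psi$ solve \eqref{cond} on $X\setminus Q_\eta$ and satisfy $|W_n|\le C/s_n$. In particular $s_n\to0$. For a sequence of functions $Z_n$, define the upper semicontinuous function
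\[
\langle Z_n\rangle(x)=\limsup_{n\to\infty,\ x'\to x}\frac{\log|Z_n(x')|}{\log(1/s_n)}.
\]
If the $Z_n$ are holomorphic and $|Z_n|\le C/s_n$, then $\langle Z_n\rangle$ is subharmonic, where we allow the constant $-\infty$. Indeed, it is a decreasing limit of regularized suprema of subharmonic functions that are uniformly bounded above.

Put $U=\langle W_n\rangle$, so that $U\le1$ on $X$. We claim that $U$ is subharmonic on $X\setminus Q_\eta$. In a coordinate disc, $V=\langle\partial W_n\rangle$ is subharmonic by \eqref{sim}. The interior gradient estimate on arbitrarily small discs gives $V\le U$. At a point $x$ where $V(x)=U(x)$, the function $U$ therefore inherits the sub-mean inequality from $V$. At any other point choose $\kappa$ with $V(x)<\kappa<U(x)$. On a fixed small disc about $x$ we have $|\nabla W_n|\le Cs_n^{-\kappa}$ for large $n$. So $U(x')\le\max\{U(x''),\kappa\}$ for all $x',x''$ in that disc, which makes $U$ constant there. The claim follows.

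Next take a disc centred at $x\in P$ as in Step 2. The functions $\widetilde H_n$ are bounded by $C/s_n$ in the disc. By \eqref{contra}, they are bounded in $L^1$ of the diameter. Their primitives $K_n$ vanishing at the centre are thus bounded by $C/s_n$ in the disc and by $C$ on the diameter. The two-constants theorem in each half-disc gives $\langle K_n\rangle(x)\le0$. By Cauchy's estimate, $\langle\widetilde H_n\rangle(x)\le0$, and hence $U(x)\le0$.

A segment is not thin at its endpoints \cite[Section 3.8]{Ra}, so $U\le0$ on $\overline P$. Thus $U-\omega_P\le\eta$ on $\overline P\cup Q_\eta$. By the maximum principle, this inequality holds on all of $X$. But \eqref{contra} gives $U-\omega_P\ge2\eta$ at a cluster point of $(x_n)$, a contradiction.
\end{proof}

We use the Hahn--Banach theorem in the following form. Suppose a linear functional $l$ satisfies $|l(v)|\le M_1\|T_1v\|+M_2\|T_2v\|$, where $T_1,T_2$ are linear maps into normed spaces. Then $l=l_1\circ T_1+l_2\circ T_2$ for some functionals with $\|l_j\|\le M_j$.

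\begin{lemma}\label{direct}
Let $0<\theta<1$.

{\rm(i)} If $\theta<\rho(\phi)$, there is $C$ such that for each $s\in(0,1]$ some $v_s\in L^\infty(I)$ satisfies
\begin{equation}\label{runge}
\|Sv_s-\phi\|_{L^1(D)}+s\|v_s\|_\infty\le Cs^\theta.
\end{equation}

{\rm(ii)} If $\phi=Sv|_D$ with $v\in L^2(I)$, the same holds with $C=C_\theta\|v\|_2$, where $C_\theta$ does not depend on $v$.

{\rm(iii)} The functions $Sv|_D$, $v\in L^\infty(I)$, are dense in $L^1(D)$.
\end{lemma}

\begin{proof}
For (i) and (ii) it suffices to show that
\begin{equation}\label{dual}
\Big|\int_D\phi f\,ds\Big|\le Cs^{\theta-1}\big(\|Sf\|_{L^1(I)}+s\|f\|_2\big)\qquad\text{for all }f\in L^2(D).
\end{equation}
Indeed, the Hahn--Banach theorem and the symmetry of $S$ then give $v_s$ with $\|v_s\|_\infty\le Cs^{\theta-1}$ and $\|\phi-Sv_s\|_{L^2(D)}\le Cs^\theta$.

In case (i), take $\theta<\rho_1<\rho_2<\rho(\phi)$ and a $B$-solution $\Phi$ in $\{\omega<\rho_2\}$ equal to $\phi$ on $D$. Let $\chi$ be Lipschitz, compactly supported in $\{\omega<\rho_2\}$, and equal to $1$ near $\{\omega\le\rho_1\}$. With $w=Sf$,
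\[
\int_D\phi f\,ds=B(w,\chi\Phi)-B(\Phi,\chi w)=\int_\Omega a\nabla\chi\cdot(\Phi\nabla w-w\nabla\Phi)\,dx.
\]
The support of $\nabla\chi$ is compact in $\{\omega>\rho_1\}$, where $w$ is a $B$-solution. By Caccioppoli's inequality, the last integral has modulus at most $C\sup_{\{\omega>\rho_1\}}|w|$. Now \eqref{twoc} with $P=I$ and $2\eta=\rho_1-\theta$ gives \eqref{dual}.

In case (ii), $|\int_D\phi f\,ds|=|\int_Iv\,Sf\,ds|\le C\|v\|_2\sup_I|Sf|$. We apply \eqref{twoc} with $P=I$ and $2\eta=1-\theta$.

For (iii), suppose $f\in L^\infty(D)$ annihilates all these functions. Then $Sf=0$ on $I$. By Lemma \ref{two}(i), $Sf=0$ in $\Omega$, so $f=0$.
\end{proof}

\begin{lemma}\label{inverse}
{\rm(i)} Let $\phi\in L^1(P)$ and $0<\theta<1$. Suppose that for every small $\eta>0$ there are $v_s\in L^2(Q_\eta)$ with
\[
\|Sv_s-\phi\|_{L^1(P)}+s\|v_s\|_2=O(s^\theta)\qquad\text{as }s\downarrow0.
\]
Then $\rho_P(\phi)\ge\theta$.

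{\rm(ii)} Let $\zeta_1,\dots,\zeta_n\in\Omega$ be distinct points with $\omega_P(\zeta_j)=\rho$. If $N$ is a nontrivial linear combination of the $N_{\zeta_j}$, then $\rho_P(N|_P)=\rho$.
\end{lemma}

\begin{proof}
(i) By \eqref{twoc}, $|S(v_s-v_{s/2})|\le Cs^{\theta-\omega_P-2\eta}$. So $Sv_{2^{-j}}$ converges locally uniformly in $\{\omega_P<\theta-2\eta\}$, a set disjoint from $Q_\eta$. By Caccioppoli's inequality it also converges locally in $H^1$. The limit is a $B$-solution equal to $\phi$ on $P$. Let $\eta\to0$.

(ii) Since $N$ is a $B$-solution in $\{\omega_P<\rho\}$, we have $\rho_P(N|_P)\ge\rho$. Suppose that $\rho<\rho'<1$ and that a $B$-solution $\Phi$ in $\{\omega_P<\rho'\}$ equals $N$ on $P$. Every component of this set meets $P$, by the minimum principle for $\omega_P$ on $X$. Each component stays connected when the poles are removed. So Lemma \ref{two}(i) gives $\Phi=N$ away from the poles. Then $B(\varphi,N)=0$ for all smooth $\varphi$ supported near a pole, which contradicts the definition of $N$.
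\end{proof}

The next lemma shows that the exponent in \eqref{twoc} is exact at each interior point. It also supplies the perturbations for Theorem \ref{thmA}(ii).

\begin{lemma}\label{extremal}
Let $x\in\Omega$ and $1-\omega(x)<\theta<1$. There are positive numbers $s_n\to0$, functions $v_n\in L^\infty(I)$ and nonzero $\mu_n\in L^\infty(D)$ such that
\[
\|v_n\|_\infty\le C,\qquad\|\mu_n\|_\infty\le Cs_n,\qquad T\mu_n=Sv_n|_D,\qquad|Sv_n(x)|\ge s_n^\theta.
\]
\end{lemma}

\begin{proof}
Suppose first that, for some $C$,
\begin{equation}\label{false}
|Sv(x)|\le Cs^{\theta-1}\big(\|Sv\|_{L^\infty(D)}+s\|v\|_\infty\big)\qquad\text{for all }v\in L^\infty(I),\ s\in(0,1].
\end{equation}
Choose $\theta'\in(1-\omega(x),\theta)$. Estimating $\|Sv\|_{L^\infty(D)}$ by \eqref{twoc}, with $P=D$ and $2\eta=\theta-\theta'$, we get
\[
\Big|\int_IN_xv\,ds\Big|\le Cs^{\theta'-1}\big(\|Sv\|_{L^2(D)}+s\|v\|_\infty\big).
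\]
The Hahn--Banach theorem gives $f_s\in L^2(D)$ with $\|f_s\|_2\le Cs^{\theta'-1}$ and
\[
\Big|\int_I(N_x-Sf_s)v\,ds\Big|\le Cs^{\theta'}\|v\|_\infty\qquad\text{for all }v\in L^\infty(I).
\]
Thus $\|N_x-Sf_s\|_{L^1(I)}\le Cs^{\theta'}$. Both parts of Lemma \ref{inverse}, with $P=I$, now give $1-\omega(x)=\rho_I(N_x|_I)\ge\theta'$. This is a contradiction.

So \eqref{false} fails for every $C$. After normalization, we obtain $\tilde v_n\in L^\infty(I)$ and $s_n\in(0,1]$ with
\[
\|\tilde v_n\|_\infty\le1,\qquad\|S\tilde v_n\|_{L^\infty(D)}\le s_n,\qquad|S\tilde v_n(x)|\ge ns_n^\theta.
\]
Since $S\tilde v_n$ is bounded, $s_n\to0$.

By \eqref{Y}, the map $v\mapsto Sv|_D+Y$ from $L^\infty(I)$ to $L^\infty(D)/Y$ has finite-dimensional range. It therefore has a bounded right inverse on that range. Changing $\tilde v_n$ by $O(s_n)$ in $L^\infty(I)$, we get $v_n$ with $Sv_n|_D\in Y$. These satisfy $\|Sv_n\|_{L^\infty(D)}\le Cs_n$, and $|Sv_n(x)|\ge ns_n^\theta-Cs_n\ge s_n^\theta$ for large $n$. The open mapping theorem provides $\mu_n$. Finally $\mu_n\ne0$, since otherwise $Sv_n=0$ by Lemma \ref{two}(i).
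\end{proof}

We turn to the control problem. For $\lambda$ near $\bar\lambda$ we have $\beta(\lambda)\ge\gamma/2$. With $g=\max_kg_k(\cdot,y,\lambda)$, the relations \eqref{kkt} imply
\begin{equation}\label{proj}
u=\min\Big\{\frac{\vartheta-\alpha(\lambda)}{\beta(\lambda)},\,-g\Big\},\qquad\sum_ke_k=\big(\vartheta-\alpha(\lambda)+\beta(\lambda)g\big)^+
\end{equation}
for any feasible point and any multiplier at it; compare \cite[Lemma 3.3]{SD}. In particular, $e_k\in L^\infty(\Gamma)$.

For a solution $z$ of \eqref{state} with $\lambda=\bar\lambda+\mu$ we put
\[
d(z)=\|u-\bar u\|_2+\|\mu\|_\infty,\qquad\Sigma(z)=-\sum_k\int_\Gamma e_kG_k(z,\lambda)\,ds,\qquad\mathcal E(z)=d(z)^2+\Sigma(z).
\]
The parameter will be clear from the context. If $z$ is feasible, then $\Sigma(z)=\sum_k\|e_kG_k(z,\lambda)\|_1\ge0$.

For $f\in L^2(\Gamma)$ and $\mu\in L^\infty(\Gamma)$ define the linear expressions
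\[
w(f,\mu)=S\big(f+(1-b_1)\mu\big),\qquad\Lambda_k(f,\mu)=f+(c_k-c_1)w(f,\mu)+(b_k-b_1)\mu.
\]
By \eqref{T},
\begin{equation}\label{Lam}
\Lambda_1=f\ \text{ on }\Gamma,\qquad\Lambda_2=f+(c_2-c_1)(Sf-T\mu)\ \text{ on }D.
\end{equation}
Let $z$ solve \eqref{state} with $d=d(z)$ small, and take $f=G_1(z,\lambda)-\bar G_1$. Then $\|y-\bar y\|_{W^{1,r}(\Omega)}\le Cd$, and $f=u-\bar u+c_1(y-\bar y)+b_1\mu+O(d^2)$. Inserting this in \eqref{state}, and expanding $h$ and $g_k-g_1$, we obtain
\begin{equation}\label{lin}
\begin{gathered}
\|f\|_2\le Cd,\qquad y-\bar y=w(f,\mu)+O(d^2),\\
G_k(z,\lambda)=\bar G_k+\Lambda_k(f,\mu)+O(d^2).
\end{gathered}
\end{equation}
The remainders are uniform in $x$.

\begin{lemma}\label{feasible}
Let $\|f\|_2+\|f^+\|_\infty+\|\mu\|_\infty\le\tau$ with $\tau$ small, and write $\Lambda_k=\Lambda_k(f,\mu)$. There is $z\in\mathcal F(\bar\lambda+\mu)$ with $d(z)\le C\tau$ and
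\[
\Sigma(z)\le-\sum_k\int_\Gamma e_k\Lambda_k\,ds+C\Big(\tau^2+\sum_k\|\Lambda_k^+\|_{L^1(\Gamma_k)}\Big).
\]
\end{lemma}

\begin{proof}
Put $w=w(f,\mu)$ and $\pi=\max_k(\bar G_k+\Lambda_k)^+$. We have $\Lambda_k\le C\tau$, so $0\le\pi\le C\tau$. Outside $\Gamma_k$, the function $(\bar G_k+\Lambda_k)^+$ vanishes unless $0<|\bar G_k|\le C\tau$. Hence (O3) gives
\[
\|\pi\|_1\le C\tau^2+\sum_k\|\Lambda_k^+\|_{L^1(\Gamma_k)}.
\]
For a constant $K$ with $K\tau\le1$, let
\[
u=\bar u+f-c_1w-b_1\mu-\pi-K\tau^2.
\]
Since $w=S_0(f-c_1w-b_1\mu+\mu)$, the corresponding state is $y=\bar y+w-S_0(\pi+K\tau^2)+O(\tau^2)$. Therefore
\[
G_k(z,\bar\lambda+\mu)=\bar G_k+\Lambda_k-\pi-K\tau^2-c_kS_0(\pi+K\tau^2)+O(\tau^2),
\]
with a remainder bound independent of $K$. As $c_k\ge0$ and $S_0$ preserves nonnegativity, $z$ is feasible for a large fixed $K$. To estimate $\Sigma(z)$, multiply the last identity by $-e_k$, integrate and sum over $k$. Then use $e_k\bar G_k=0$, $e_k\in L^\infty(\Gamma)$ and $\|S_0\pi\|_1\le C\|\pi\|_1$.
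\end{proof}

\begin{lemma}\label{compare}
Let $R>0$ be small. Then $\mathcal S_R(\lambda)\ne\emptyset$ for $\lambda$ near $\bar\lambda$, and its elements tend to $\bar z$ as $\lambda\to\bar\lambda$. For $\lambda$ near $\bar\lambda$, all $z_\lambda\in\mathcal S_R(\lambda)$ and $z\in\mathcal F_R(\lambda)$ satisfy
\begin{align}
\Sigma(z_\lambda)&\le\Sigma(z)+C\big(d(z)^2+d(z_\lambda)^2\big),\label{cmp1}\\
\mathcal E(z_\lambda)&\le C\,\mathcal E(z).\label{cmp2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Claim 1. The critical cone is $\{0\}$.}
A critical direction is a pair $(S_0v,v)$ such that $v+c_kS_0v\le0$ on $\Gamma_k$ for all $k$, and along which the derivative of $J(\cdot,\bar\lambda)$ at $\bar z$ is nonpositive. By \eqref{adj} and \eqref{kkt}, this derivative equals $-\sum_k\int_\Gamma e_k(v+c_kS_0v)\,ds$. So (O2) forces $v+c_kS_0v=0$ on $\Gamma_k$. Thus $S_0v$ is a $B$-solution in $\overline\Omega\setminus\overline I$, and it vanishes on $D$ by (O4). Lemma \ref{two}(i) gives $S_0v=0$, whence $v=0$.

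\emph{Claim 2. Solutions exist and converge.}
By \cite[Theorem 2.1]{SD}, under (H1)--(H4) a point with a multiplier is a strict local minimizer if the Hessian of the Lagrangian is positive on all nonzero critical directions. By Claim 1 this applies to $\bar z$. Let $R$ be so small that $\bar z$ is the only minimizer in the closed ball of radius $R$ about it.

For $\lambda$ near $\bar\lambda$, the feasible part of this ball is weakly compact. It is nonempty by Lemma \ref{feasible} with $f=0$. As $J(\cdot,\lambda)$ is weakly lower semicontinuous, it has a minimizer there. Let $z_n$ be such minimizers for $\lambda_n\to\bar\lambda$. The same lemma gives $\limsup J(z_n,\lambda_n)\le J(\bar z,\bar\lambda)$. Every weak cluster point is feasible for $\bar\lambda$, and so equals $\bar z$. It follows that the costs converge, and hence $\int_\Gamma\beta(\bar\lambda)u_n^2\,ds\to\int_\Gamma\beta(\bar\lambda)\bar u^2\,ds$. Thus $z_n\to\bar z$ strongly. For $\lambda$ near $\bar\lambda$, the minimizers therefore lie in the open ball and form the set $\mathcal S_R(\lambda)$.

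\emph{Claim 3. The two inequalities hold.}
Write $J=j+\Sigma$, and view the Lagrangian $j$ as a function of $(u,\lambda)$ by solving \eqref{state}. By \eqref{adj} and \eqref{kkt}, $j_u(\bar u,\bar\lambda)=0$. By (H1)--(H3), on bounded sets $j_u$ is Lipschitz in $\lambda$ and $j_{uu}(\cdot,\bar\lambda)$ is Lipschitz. All terms of $j_{uu}(\bar u,\bar\lambda)v^2$ except $\int_\Gamma\beta(\bar\lambda)v^2ds$ are quadratic in $S_0v$. Therefore
\begin{equation}\label{taylor}
j(\bar u+v,\lambda)-j(\bar u,\lambda)=\frac12\int_\Gamma\beta(\bar\lambda)v^2ds+O\big(\|S_0v\|_{C(\overline\Omega)}^2+\|v\|_2^3+\|\mu\|_\infty\|v\|_2\big).
\end{equation}
Together with $J(z_\lambda,\lambda)\le J(z,\lambda)$, this gives \eqref{cmp1}.

For \eqref{cmp2} it now suffices to prove $\|u_\lambda-\bar u\|_2^2\le C\mathcal E(z)$. If this fails, there are $\lambda_n\to\bar\lambda$, $z_n\in\mathcal S_R(\lambda_n)$ and $z_n'\in\mathcal F_R(\lambda_n)$ with
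\[
\mathcal E(z_n')=o(t_n^2),\qquad 0<t_n:=\|u_n-\bar u\|_2\to0.
\]
In particular $\|\lambda_n-\bar\lambda\|_\infty=o(t_n)$, and $\Sigma(z_n)=O(t_n^2)$ by \eqref{cmp1}. Along a subsequence, $v_n=(u_n-\bar u)/t_n$ converges weakly to some $v$. Then $(G_k(z_n,\lambda_n)-\bar G_k)/t_n$ converges weakly to $v+c_kS_0v$. Feasibility of $z_n$ and $\Sigma(z_n)/t_n\to0$ show that $(S_0v,v)$ is critical. So $v=0$, and $S_0v_n\to0$ uniformly. Now \eqref{taylor} gives
\[
0\ge J(z_n,\lambda_n)-J(z_n',\lambda_n)\ge\tfrac12\gamma t_n^2-o(t_n^2),
\]
a contradiction.
\end{proof}

We can now compare the control problem, in both directions, with the problem of approximating $T\mu$ on $D$ by fluxes placed on or near $I$.

\begin{lemma}\label{reduce}
Let $\lambda=\bar\lambda+\mu$ be near $\bar\lambda$, and let $z_\lambda\in\mathcal S_R(\lambda)$. For all small $v\in L^\infty(I)$,
\begin{equation}\label{upper}
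\mathcal E(z_\lambda)\le C\big(\|\mu\|_\infty^2+\|v\|_\infty^2+\|Sv-T\mu\|_{L^1(D)}\big).
\end{equation}
Conversely, fix $\eta\in(0,1/2)$ and $x\in\Omega$. There is $v_\lambda\in L^2(I_\eta)$ such that
\begin{align}
\|v_\lambda\|_2^2+\|Sv_\lambda-T\mu\|_{L^1(D)}&\le C\,\mathcal E(z_\lambda),\label{lower}\\
|y_\lambda(x)-\bar y(x)-Sv_\lambda(x)|&\le C\big(\mathcal E(z_\lambda)+\|\mu\|_\infty\big).\label{repr}
\end{align}
\end{lemma}

\begin{proof}
For $f=v$, formula \eqref{Lam} gives $\Lambda_1=0$ on $\Gamma_1$ and $\Lambda_2=(c_2-c_1)(Sv-T\mu)$ on $\Gamma_2$. So \eqref{upper} follows from Lemma \ref{feasible} and \eqref{cmp2}.

For the converse, put $f=G_1(z_\lambda,\lambda)-\bar G_1$ and $v_\lambda=f\one_{I_\eta}$. By (O2),
\[
\|f-v_\lambda\|_1+\|G_2(z_\lambda,\lambda)\|_{L^1(D)}\le C\,\Sigma(z_\lambda).
\]
Since $v_\lambda=0$ on $D$, it follows from \eqref{Lam}, \eqref{lin} and (O4) that $\|Sf-T\mu\|_{L^1(D)}\le C\mathcal E(z_\lambda)$. The $L^1$ bounds for $S$ allow us to replace $f$ by $v_\lambda$, both in this estimate and in $Sf(x)$, with an error $O(\Sigma(z_\lambda))$. Together with \eqref{lin}, this proves \eqref{lower} and \eqref{repr}.
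\end{proof}

The last lemma passes from $L^2$ to $L^\infty$ without (H5).

\begin{lemma}\label{sup}
Let $0<\eta\le1/12$. For $\lambda$ near $\bar\lambda$ and $z_\lambda\in\mathcal S_R(\lambda)$,
\[
\|u_\lambda-\bar u\|_\infty\le C\,d(z_\lambda)^{1-4\eta}.
\]
\end{lemma}

\begin{proof}
We may assume that $d=d(z_\lambda)>0$. Robinson's constraint qualification holds at $\bar z$ with constraint space $L^2(\Gamma)^m$ \cite[Lemma 3.1]{SD}. Hence the nearby local minimizers $z_\lambda$ have multipliers $(\vartheta_\lambda,e_{\lambda1},\dots,e_{\lambda m})$, with $e_{\lambda k}$ uniformly bounded in $L^2(\Gamma)$ \cite[Theorem 3.9 and Proposition 4.43]{BS}. By \eqref{adj} and \eqref{proj}, $\vartheta_\lambda$ is bounded in $W^{1,r}(\Omega)$ and $e_{\lambda k}$ is bounded in $L^\infty(\Gamma)$.

Put $\xi=\vartheta_\lambda-\vartheta$ and $M=\sup_I|\xi|$. Subtracting the two optimality systems gives
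\begin{equation}\label{diff}
\Big\|\sum_k(e_{\lambda k}-e_k)-\xi\Big\|_2\le Cd,\qquad
\xi=S\Big(\sum_{k\ge2}(c_1-c_k)(e_{\lambda k}-e_k)\Big)+O(d),
\end{equation}
the last remainder being uniform on $\overline\Omega$. Let $f=(c_1-c_2)(e_{\lambda2}-e_2)\one_D$. The rest of the argument of $S$ in \eqref{diff} is bounded by $C\sum_{k\ge2}e_{\lambda k}\one_{\Gamma\setminus\Gamma_k}$. We estimate it separately off $I$ and on $I$.

Off $I$, the inequality $e_{\lambda k}>0$ implies $G_k(z_\lambda,\lambda)=0\ge G_1(z_\lambda,\lambda)$, and so $\bar G_k=\bar G_k-\bar G_1\ge-Cd$. By (O3), outside $\Gamma_k$ this happens on a set of length $O(d)$. Since $S$ maps $L^{1/(1-\eta)}(\Gamma)$ to $C(\overline\Omega)$, this part contributes $O(d^{1-\eta})$ to $\xi$.

On $I$ all $e_k$ vanish, so \eqref{proj} gives $e_{\lambda k}\le M+Cd$ for every $k$. Moreover, $e_{\lambda k}>0$ implies $0<|\bar G_k|\le|u_\lambda-\bar u|+Cd$. Then either $|\bar G_k|\le Cd^{2/3}$ or $|u_\lambda-\bar u|\ge d^{2/3}$. By (O3) and Chebyshev's inequality, this happens on a set of length $O(d^{2/3})$. Thus $\|e_{\lambda k}\|_{L^2(I)}\le Cd^{1/3}(M+d)$.

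With $\delta=d^{1-\eta}+d^{1/3}M$, the two parts of \eqref{diff} now give
\[
\|\xi\|_{L^2(I)}\le C\delta,\qquad\|\xi-Sf\|_{C(\overline\Omega)}\le C\delta.
\]
So $\|Sf\|_{L^1(I)}+d\|f\|_2\le C\delta$. Applying \eqref{twoc} with $P=I$ and $s=d$, we get $|\xi|\le Cd^{\omega-1-2\eta}\delta$ on $\overline\Omega$. On $I$ this reads $M\le Cd^{1-3\eta}+Cd^{1/3-2\eta}M$, and the last term can be absorbed. Hence $\delta\le Cd^{1-\eta}$, and
\[
|\xi|\le Cd^{\omega-3\eta}\quad\text{on }\overline\Omega.
\]
This holds for every small $\eta$, so $\xi\to0$ pointwise in $\Omega$ as $\lambda\to\bar\lambda$. The $W^{1,r}$ bound makes the convergence uniform.

On $I_\eta$, formula \eqref{proj} gives $|u_\lambda-\bar u|\le C(|\xi|+d)\le Cd^{1-4\eta}$. Off $I_\eta$, (O2), \eqref{proj} and the uniform convergence give $\sum_ke_{\lambda k}>0$ for $\lambda$ near $\bar\lambda$. There $u_\lambda=-\max_kg_k(\cdot,y_\lambda,\lambda)$ and $\bar u=-\max_kg_k[\cdot]$, so $|u_\lambda-\bar u|\le Cd$.
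\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
We write $\omega$ for $\omega(x)$.

(i) Let $\varepsilon=\|\lambda-\bar\lambda\|_\infty$. Taking $v=0$ in \eqref{upper} gives $\mathcal E(z_\lambda)\le C\varepsilon$. By \eqref{lower}, $\|v_\lambda\|_2\le C\varepsilon^{1/2}$ and $\|Sv_\lambda\|_{L^1(D)}\le C\varepsilon$. Apply \eqref{twoc} with $P=D$ and $s=\varepsilon^{1/2}$, and then \eqref{repr}. We obtain
\[
|y_\lambda(x)-\bar y(x)|\le C\varepsilon^{1-\omega/2-\eta},
\]
where $\eta>0$ is arbitrarily small.

(ii) Choose $\delta>0$ with $(1+\delta)(2-\omega)<\kappa(2+\delta)$. Then choose $\eta>0$ and $\theta<1$ with
\[
1-\omega<\theta<(1+\delta)(1-\omega-2\eta).
\]
Take $s_n,v_n,\mu_n$ from Lemma \ref{extremal}, and put
\[
t_n=s_n^{1+\delta},\qquad\lambda_n=\bar\lambda+t_n\mu_n.
\]
Let $z_{\lambda_n}\in\mathcal S_R(\lambda_n)$ be arbitrary. For $v=t_nv_n$ the last term of \eqref{upper} vanishes, so $\mathcal E(z_{\lambda_n})\le Ct_n^2$. By \eqref{lower}, the function $f_n=v_{\lambda_n}-t_nv_n\in L^2(I_\eta)$ satisfies
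\[
\|f_n\|_2\le Ct_n,\qquad\|Sf_n\|_{L^1(D)}\le Ct_n^2.
\]
Now \eqref{twoc} with $s=t_n$ gives
\[
|Sf_n(x)|\le Ct_n\,t_n^{1-\omega-2\eta}=o(t_ns_n^\theta).
\]
The right-hand side of \eqref{repr} is $O(t_ns_n)$, which is also $o(t_ns_n^\theta)$. Since $|t_nSv_n(x)|\ge t_ns_n^\theta$, for large $n$ we have
\[
|y_{\lambda_n}(x)-\bar y(x)|\ge\tfrac12s_n^{1+\delta+\theta},\qquad0<\|\lambda_n-\bar\lambda\|_\infty\le Cs_n^{2+\delta}.
\]
The assertion follows, because $1+\delta+\theta<(1+\delta)(2-\omega)<\kappa(2+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
By Lemma \ref{sup}, the supremum in \eqref{direction} is the same for all $p\in[2,\infty]$. So we take $p=2$. Write $\phi=T\mu$, $\rho=\rho(\phi)$, $\lambda_t=\bar\lambda+t\mu$, $z_t=(y_t,u_t)$ and $\Sigma_t=\Sigma(z_t)$.

\emph{Claim 1. The supremum is at least $1/(2-\rho)$.}
Taking $v=0$ in \eqref{upper} settles the case $\rho=0$. Otherwise let $0<\theta<\rho$ and $s=t^{1/(2-\theta)}$. With $v_s$ from \eqref{runge},
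\[
\|tv_s\|_\infty\le Cs,\qquad\|S(tv_s)-t\phi\|_{L^1(D)}\le Cs^2.
\]
So \eqref{upper} gives $\|u_t-\bar u\|_2\le Ct^{1/(2-\theta)}$. Let $\theta\uparrow\rho$.

\emph{Claim 2. If $\|u_t-\bar u\|_2=O(t^\kappa)$ and $1/2<\kappa'<\kappa\le1$, then $\mathcal E(z_t)=O(t^{2\kappa'})$.}
We have $d(z_t)=O(t^\kappa)$, so only $\Sigma_t$ needs to be estimated. We use the solution at $t$ to build a competitor at $2t$.

Let $f_t=G_1(z_t,\lambda_t)-\bar G_1$. Then $\|f_t\|_2\le Ct^\kappa$, and $f_t\le0$ off $I$. Apply Lemma \ref{direct}(ii) to $f_t\one_I$, with $s=t^2$ and $\theta=1-(\kappa-\kappa')/2$. This gives $\tilde v\in L^\infty(I)$ with
\[
\|\tilde v\|_\infty\le Ct^{\kappa'},\qquad\|S(\tilde v-f_t\one_I)\|_{L^1(D)}\le Ct^2.
\]
Put $f=f_t\one_{\Gamma\setminus I}+\tilde v$. Then $\|f\|_2+\|f^+\|_\infty\le Ct^{\kappa'}$. By \eqref{Lam} and \eqref{lin},
\[
\|\Lambda_k(f,t\mu)-G_k(z_t,\lambda_t)\|_{L^1(\Gamma_k)}\le Ct^{2\kappa}\qquad\text{for all }k.
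\]
Recall that $G_k(z_t,\lambda_t)\le0$ and that $e_k$ vanishes off $\Gamma_k$. Lemma \ref{feasible}, applied to $(2f,2t\mu)$, therefore yields $z\in\mathcal F_R(\lambda_{2t})$ with $d(z)\le Ct^{\kappa'}$ and $\Sigma(z)\le2\Sigma_t+Ct^{2\kappa'}$. By \eqref{cmp1},
\begin{equation}\label{double}
\frac{\Sigma_{2t}}{2t}\le\frac{\Sigma_t}{t}+Ct^{2\kappa'-1}.
\end{equation}
For fixed $v\in L^\infty(I)$, estimate \eqref{upper} applied to $tv$ gives $\limsup_{t\downarrow0}\Sigma_t/t\le C\|Sv-\phi\|_{L^1(D)}$. So $\Sigma_t/t\to0$ by Lemma \ref{direct}(iii). Summing \eqref{double} over $t/2,t/4,\dots$ gives $\Sigma_t/t\le Ct^{2\kappa'-1}$, as required.

\emph{Claim 3. The supremum is at most $1/(2-\rho)$.}
Exponents $\kappa\le1/2$ need no discussion, so let $\kappa,\kappa'$ be as in Claim 2. Put $s=t^{\kappa'}$. For each $\eta$, estimate \eqref{lower} shows that $v=v_{\lambda_t}/t\in L^2(I_\eta)$ satisfies
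\[
\|Sv-\phi\|_{L^1(D)}+s\|v\|_2\le Ct^{2\kappa'-1}=Cs^{2-1/\kappa'}.
\]
By Lemma \ref{inverse}(i), $\rho\ge2-1/\kappa'$. Letting $\kappa'\uparrow\kappa$ gives $\kappa\le1/(2-\rho)$. This proves \eqref{direction}.

\emph{Claim 4. For every $\rho_0\in[0,1]$ there is $\phi\in Y$ with $\rho(\phi)=\rho_0$.}
If $0<\rho_0<1$, the set $\{x\in\Omega:\omega(x)=\rho_0\}$ separates $\Omega$, so it is infinite. Choose more points $\zeta_j$ in it than the codimension of $Y$. Some nontrivial combination of the $N_{\zeta_j}$ then has its restriction to $D$ in $Y$, and Lemma \ref{inverse}(ii) applies.

For $\rho_0=0$, note that the functions with a continuous representative have infinite codimension in $L^\infty(D)$. By \eqref{Y}, some $\phi\in Y$ has no such representative, and then $\rho(\phi)=0$. For $\rho_0=1$ take $\phi=0$. Since every element of $Y$ has the form $T\mu$, the last assertion of the theorem follows.
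\end{proof}

\end{document}
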